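\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rd}{\,\mathrm{d}}

\title{The exact error order of the extended Laplace approximation,\\ with applications to conditional models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail probabilities of conditional models are integrals of $e^{g_n}$, where $g_n$ may depend on the level $n$ in any way. Tendijck, Tawn and Jonathan extended the Laplace approximation to such integrals, allowing a moving, boundary or degenerate maximum of order $k$, but obtained only a lower bound. We give the matching upper bound, the exact constant and the order of the error. On an interval where the exponent is monotone, the worst relative error over subintervals is comparable to a local oscillation of the $k$th derivative, as soon as either is small. The constants depend only on $k$. This yields a necessary and sufficient condition for the approximation to hold uniformly, with no concavity or separate tail assumption. For the Haver--Winterstein model we find an asymptotic equivalent of the tail of the wave period, and the coefficient $\eta$ on the whole parameter space. For the exact Heffernan--Tawn model we give a sharp criterion for compatibility with Laplace margins, and the largest $\eta$ that the model can produce.
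\end{abstract}

\section{Introduction}
The safety of an offshore structure, like the solvency of a portfolio, depends on how often several variables are large together. Practitioners often describe such variables one at a time, through a law for $X$ and a law for $Y$ given $X$. Prominent cases are the wave model of \citet{HW} and the conditional extremes model of \citet{HT}. Neither the margin of $Y$ nor the copula is then explicit, and the extremal behaviour of the model has to be extracted from integrals.

A standard summary of that behaviour is the coefficient of \citet{LT}. For continuous marginal distribution functions $F_X$ and $F_Y$, we use it in the form
\[
\eta=\lim_{u\to\infty}\frac{u}{-\log\P\{F_X(X)>1-e^{-u},\ F_Y(Y)>1-e^{-u}\}}.
\]
\citet{TTJ} calculated $\eta$ for the two models above. Their main result, recalled as Proposition~\ref{old} below, is a lower bound for $\int e^{g_n}$ under a condition on the $k$th derivative of $g_n$ near its maximum. They point out that it supplies no upper bound, so that one has to be found separately in each application.

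Sharper results are known when the exponent has more structure. For a prescribed dependence on a large parameter there are error bounds \citep{Olver}, expansions for perturbed exponents \citep{Nemes} and expansions that are uniform as critical points coalesce \citep{Temme}. Recent work of this kind treats stratified sets of maxima \citep{Ievlev} and high dimensions \citep{KK}. For a concave exponent with a non-degenerate maximum, \citet{Spok} gives non-asymptotic bounds. The closest precedents for our hypothesis come from the theory of self-neglecting functions. They are the class $\Gamma$ for $k=1$ \citep[Sections 2.11 and 3.10]{BGT} and, for $k=2$ and concave exponents, the work of \citet{BKR}. We know of no earlier result that bounds the error from above and from below for general exponents and general $k$.

We prove such a result. The condition of \citet{TTJ}, once it is made two-sided and measured at every point on the appropriate scale, determines the error of the approximation up to a constant factor. It also controls the integrand far from the maximum, so no tail condition is needed. The estimate is uniform in the position of the end points, the degeneracy of the maxima and the number of maxima. With one more derivative the constants become explicit, and the upper one is optimal for odd $k$. We then return to both case studies of \citet{TTJ}. For the first we remove their parameter restrictions, and for the second we replace their necessary condition on the parameters by a necessary and sufficient one.

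Section~\ref{method} contains the general results and some examples. Sections~\ref{secHW} and~\ref{secHT} deal with the Haver--Winterstein and Heffernan--Tawn models. The proofs are collected in the Appendix.

\section{Methodology}\label{method}
\subsection{Motivation}
If $X$ has density $f_X$, then
\[
\P(X>x,\ Y>y)=\int_x^\infty\P(Y>y\mid X=t)f_X(t)\rd t .
\]
The tail of $Y$ corresponds to the smallest value of $x$, and the joint tail to a value of $x$ that moves with $y$. The lower limit may lie before a mode of the integrand, close to it or beyond it, and there may be several modes. We therefore look for an approximation that is valid on all intervals at once. After cutting the range at the turning points of the integrand, and reflecting the increasing pieces, it is enough to study a non-increasing exponent.

\subsection{A two-sided extension of the Laplace approximation}
We begin with the result to be improved. We have made explicit the uniformity in $z$ and the condition on the length $|I|$, both of which its proof uses.

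\begin{proposition}[{\citealp[Proposition 2]{TTJ}}]\label{old}
Let $I$ be an interval, and let $g_n\in C^k(I)$ have a unique maximiser $x_n^*$, with $g_n^{(k)}(x_n^*)<0$. Put $s_n=\{-g_n^{(k)}(x_n^*)\}^{-1/k}$. Suppose that $|I|/s_n$ is bounded away from zero, that
\begin{equation}\label{lower}
s_n^i\,g_n^{(i)}(x_n^*)\to0\qquad(1\le i<k),
\end{equation}
and that, for large $n$ and all $z$ in a fixed neighbourhood of $0$, the ratio
\begin{equation}\label{ratio}
g_n^{(k)}(x_n^*+s_nz)\big/g_n^{(k)}(x_n^*)
\end{equation}
is less than $3/2$ where it is defined. Then $\liminf_n s_n^{-1}\int_Ie^{g_n(x)-g_n(x_n^*)}\rd x>0$.
\end{proposition}

Fix $k\ge1$ and $-\infty<a<b\le\infty$, and let $g\in C^k([a,b))$ be non-increasing. Write $P_x$ for the Taylor polynomial of $g$ of degree $k$ at $x$. Since $P_x$ may turn upwards, we count its rises as falls and define, for $y\ge x$,
\[
q_x(y)=\exp\Big\{g(x)-\int_x^y|P_x'(t)|\rd t\Big\},\qquad \Lambda(x,y)=\int_x^yq_x(t)\rd t .
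\]
We call $\Lambda(x,y)$ the Laplace approximation of order $k$ to $\int_x^ye^g$. It uses $g$ only through $g(x),\dots,g^{(k)}(x)$. If the derivatives of orders $1,\dots,k-1$ vanish at $x$, it takes the classical value
\[
\Lambda(x,\infty)=\Gamma(1+1/k)\,\{k!/|g^{(k)}(x)|\}^{1/k}e^{g(x)}.
\]
Its worst relative error is
\[
\Delta=\sup_{a\le x<y<b}\Big|\frac{1}{\Lambda(x,y)}\int_x^ye^{g(t)}\rd t-1\Big|.
\]

The role of $s_n$ is played by the local scale
\[
\rho(x)=\min\big\{b-x,\ |g'(x)|^{-1},\ |g''(x)|^{-1/2},\ \dots,\ |g^{(k)}(x)|^{-1/k}\big\}.
\]
Scales of this type are familiar from oscillatory integrals \citep{ACK}. We assume throughout that $\rho$ is finite, which is automatic if $b<\infty$. The role of the ratio~\eqref{ratio} is played by
\[
\omega(x)=\rho(x)^k\max_{x\le y\le x+\rho(x)/2}|g^{(k)}(y)-g^{(k)}(x)|,\qquad \bar\omega=\sup_{a\le x<b}\omega(x).
\]
Our main result says that $\Delta$ and $\bar\omega$ have the same order.

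\begin{proposition}\label{main}
There are constants $c\in(0,1)$ and $C<\infty$, depending only on $k$, with the following properties.
\begin{enumerate}
\item[(i)] If $\bar\omega\le c$, then $\Delta\le C\bar\omega$. Moreover, with $x_0=a$ and $x_{j+1}=x_j+\rho(x_j)/2$,
\begin{equation}\label{local}
\int_a^b|e^{g(y)}-q_a(y)|\rd y\le C\Lambda(a,b)\sum_{j\ge0}(1-c)^j\omega(x_j).
\end{equation}
\item[(ii)] If $\Delta\le c$, then $\bar\omega\le C\Delta$.
\end{enumerate}
In particular, along any sequence of functions and intervals, $\Delta\to0$ if and only if $\bar\omega\to0$.
\end{proposition}

Part~(ii) concerns accuracy on all subintervals, since a single integral can agree with its approximation by accident. Part~(i) can be summed over monotone pieces. Suppose that an interval is cut into finitely or countably many pieces, on each of which $g$ is monotone, attains its maximum and has $\bar\omega\le\omega_0\le c$. Then $\int e^g$ lies between $1-C\omega_0$ and $1+C\omega_0$ times the sum of the Laplace approximations, however many modes there are.

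The weights in~\eqref{local} decay geometrically. For one integral it is therefore enough that $\omega$ tends to zero near the maximum and stays below a fixed constant elsewhere. This turns Proposition~\ref{old} into an asymptotic equality.

\begin{corollary}\label{exact}
Let $g_n\in C^k(I)$ be monotone on each side of a maximiser $x_n^*$, with $g_n^{(k)}(x_n^*)<0$ and with $\bar\omega\le c$ on each side. Suppose that~\eqref{lower} holds and that the ratio~\eqref{ratio}, where defined, tends to $1$ uniformly for bounded $z$. Then
\[
s_n^{-1}\int_Ie^{g_n(x)-g_n(x_n^*)}\rd x\sim\int_{(I-x_n^*)/s_n}e^{-|z|^k/k!}\rd z .
\]
Without~\eqref{lower}, $\int_Ie^{g_n}$ is still asymptotic to the sum of the Laplace approximations on the two sides.
\end{corollary}

If $g$ has one more derivative, the constants can be made explicit. For $k=1$ the next result amounts to an integration by parts.

\begin{proposition}\label{smooth}
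Let $g\in C^{k+1}([a,b))$ be non-increasing, and put
\[
\varepsilon(x)=|g^{(k+1)}(x)|\,e^{-g(x)}\int_x^b\frac{(y-x)^k}{k!}\,q_x(y)\rd y,\qquad\bar\varepsilon=\sup_x\varepsilon(x).
\]
Then $\int_a^b|e^g-q_a|\le\int_a^b\varepsilon\,e^g$. If $\bar\varepsilon<1$, then
\begin{equation}\label{sandwich}
\frac{\Lambda(a,b)}{1+\bar\varepsilon}\le\int_a^be^{g(x)}\rd x\le\frac{\Lambda(a,b)}{1-\bar\varepsilon}.
\end{equation}
Furthermore $\varepsilon(x)\le C|g^{(k+1)}(x)|\rho(x)^{k+1}$, where $C$ depends only on $k$.
\end{proposition}

Models with several conditioning variables lead to multiple integrals. The next statement allows corners, degenerate maxima and different scales in different directions.

\begin{proposition}\label{multi}
Let $\Omega\subset\R^d$ be a Borel set that is star-shaped about $0$, and let $g$ be $C^k$ on a neighbourhood of $\Omega$. Let $P$ be its Taylor polynomial of degree $k$ at $0$, and put
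\[
q(x)=\exp\Big\{g(0)-\int_0^1\Big|\frac{\mathrm d}{\mathrm dt}P(tx)\Big|\rd t\Big\}.
\]
Suppose that, along every ray from $0$ within $\Omega$, $g$ is non-increasing and has $\bar\omega\le\omega_0$. There are $c',C'>0$, depending only on $k$ and $d$, such that $\omega_0\le c'$ implies $\int_\Omega|e^g-q|\le C'\omega_0\int_\Omega q$.
\end{proposition}

\subsection{Examples}
Our first example shows that the hypotheses of Proposition~\ref{old} cannot give an upper bound, even for unimodal integrands. Take $g_n(x)=-\frac12(1+1/n)\log(1+x^2)$ on $\R$ and $k=2$. The ratio~\eqref{ratio} is at most $1$ and $s_n\to1$, but $\int e^{g_n}\ge2\int_0^\infty(1+x)^{-1-1/n}\rd x=2n$.

The second shows that the upper bound in~\eqref{sandwich} is optimal for every odd $k$. Take $g(x)=-\gamma\log x$ on $[1,\infty)$ with $\gamma>1$. Then $g^{(k+1)}>0$, and $P_x'(t)=-\gamma t^{-1}\{1-(1-t/x)^k\}<0$ for $t\ge x$. Hence $q_x=e^{P_x}$ and
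\[
\partial_xq_x(y)=g^{(k+1)}(x)\,q_x(y)\,(y-x)^k/k! .
\]
Integration over $1<x<y<\infty$ gives $\int e^g-\Lambda(1,\infty)=\int\varepsilon e^g$. By scaling, $\varepsilon$ is constant, so the upper bound is an equality. The value $\bar\varepsilon=1-(\gamma-1)\Lambda(1,\infty)$ is continuous in $\gamma$, tends to $1$ as $\gamma\downarrow1$ and tends to $0$ as $\gamma\to\infty$. Thus every value in $(0,1)$ occurs. At $\gamma=1$ we have $\bar\varepsilon=1$ and the integral diverges.

Third, take $g_n(x)=\alpha_n\log x-\beta_nx$ with $\alpha_n,\beta_n>0$, an example of \citet{TTJ}, and $k=2$. On either side of the mode, concavity gives
\[
\varepsilon\le\tfrac12(\pi/2)^{1/2}|g_n'''|\,|g_n''|^{-3/2}=\{\pi/(2\alpha_n)\}^{1/2}.
\]
For $\alpha_n>\pi/2$, \eqref{sandwich} therefore bounds the gamma integral over every interval, explicitly and from both sides.

Last, let $k\ge2$ and $g_n(x)=nf(x)+a_nx$, where $\max_{2\le i\le k}|f^{(i)}(x)|\ge m>0$ for all $x$ and $f^{(k)}$ has modulus of continuity $\varphi$. For $nm\ge1$ we have $\rho\le(nm)^{-1/k}$, and so $\bar\omega\le\varphi\{(nm)^{-1/k}\}/m$ on every monotone piece. For $f=\sin$ and $k=3$, the relative error is $O(n^{-1/3})$, uniformly in $a_n$ and over all compact intervals. This covers arbitrarily many modes, including modes that merge with the neighbouring minima as $a_n\downarrow-1$.

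\section{Haver--Winterstein model}\label{secHW}
In the model of \citet{HW}, $X$ is significant wave height and $Y$ is wave period. Below a threshold, the density of $X$ is log-normal with parameters $\theta\in\R$ and $\alpha>0$. Above it, $\P(X>x)=\exp\{-(x/\lambda)^\kappa\}$ with $\lambda,\kappa>0$. Given $X=x$, the variable $\log Y$ is Gaussian with mean and variance
\[
\mu(x)=\mu_0+\mu_1x^{\mu_2},\qquad\sigma(x)^2=\sigma_0+\sigma_1e^{-\sigma_2x},
\]
where $\mu_0\in\R$ and the other parameters are positive. We write $v=\sigma_0+\sigma_1$.

Assuming $\mu_2<1/2$ and $2\mu_2<\kappa$, \citet{TTJ} give the tail of $Y$ on the logarithmic scale and find $\eta=(2+\sigma_1/\sigma_0)^{-1}$. We obtain the tail itself without the first assumption, and $\eta$ without either. In the variable $s=\log x$, the relevant exponent is
\[
g_w(s)=-\frac{\{w-\mu(e^s)\}^2}{2\sigma(e^s)^2}-\frac{(s-\theta)^2}{2\alpha^2}.
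\]
It need not be concave, but Proposition~\ref{smooth} applies after three differentiations.

\begin{proposition}\label{hw}
(i) Let $2\mu_2<\kappa$. For large $w$, the function $g_w$ has exactly one critical point $s_w$ in $(-\infty,-\log\log w]$, and
\[
\P(\log Y>w)\sim\frac1{\alpha w}\Big\{\frac{v}{2\pi|g_w''(s_w)|}\Big\}^{1/2}e^{g_w(s_w)}\qquad(w\to\infty).
\]
(ii) Put $B=\mu_1\lambda^{\mu_2}$ and $Q=\max(2v,\ B^2+2\sigma_0)^{1/2}$. Then
\[
\frac1\eta=\begin{cases}
2+\sigma_1/\sigma_0,&2\mu_2<\kappa,\\
1+(Q-B)^2/(2\sigma_0),&2\mu_2=\kappa,\quad QB\le B^2+2\sigma_0,\\
Q^2/(B^2+2\sigma_0),&2\mu_2=\kappa,\quad QB>B^2+2\sigma_0,\\
1,&2\mu_2>\kappa.
\end{cases}
\]
\end{proposition}

The restriction $\mu_2<1/2$ is thus immaterial for $\eta$. The line $2\mu_2=\kappa$, on the other hand, separates a regime with $\eta<1/2$ from one with $\eta=1$.

\section{Heffernan--Tawn model}\label{secHT}
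Let $\alpha\in[0,1)$ and $\beta\in(0,1)$, and let $Z$ have distribution function $H=1-\overline H$. The exact version of the model of \citet{HT} asks for a vector $(X,Y)$ with standard Laplace margins such that
\begin{equation}\label{ht}
\P(Y>y\mid X=x)=\overline H\{(y-\alpha x)/x^\beta\},\qquad x>u,\ y\in\R.
\end{equation}
We call $H$ \emph{admissible} if such a vector exists for some $u>0$. That the margins constrain the model was observed by \citet{Keef}. A related constraint in the geometric approach of \citet{NW} is that the limit set lies in the unit square. For Weibull residuals, with $\overline H(z)=\exp(-\gamma z^\delta)$ for $z>0$, \citet[Proposition 3]{TTJ} show that admissibility requires $\delta\ge(1-\beta)^{-1}$. We locate the boundary of admissibility for general residuals. Put
\[
\delta_*=\frac1{1-\beta},\qquad\gamma_*=(1-\beta)\Big(\frac\beta{1-\alpha}\Big)^{\beta/(1-\beta)},\qquad
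\eta_*=\frac1{1+(1-\alpha)(1-\beta)\beta^{\beta/(1-\beta)}}.
\]

\begin{proposition}\label{htprop}
(i) If $H$ is admissible, then $\overline H(z)\le\exp(-\gamma_*z^{\delta_*})$ for large $z$, and $\P(X>y,Y>y)=O(e^{-y/\eta_*})$. Hence $\eta\le\eta_*$ whenever $\eta$ exists.

(ii) Suppose that $Z>0$ and, if $\alpha=0$, that $H$ has a bounded density near $0$. Put $T=\gamma_*Z^{\delta_*}$ and
\[
K=\limsup_{\tau\to\infty}\ \E\exp\Big\{T-\frac{2(1-\alpha+\alpha\beta)^2}{\beta}\big(\sqrt T-\tau\big)^2\Big\}.
\]
Then $H$ is admissible if $K<1$, and is not admissible if $K>1$.

(iii) A Weibull residual is admissible if and only if either $\delta>\delta_*$, or $\delta=\delta_*$ and $\gamma>\gamma_*$.
\end{proposition}

By~(iii), the entries of Table~1 in \citet{TTJ} with $\beta>0$, $\delta=\delta_*$ and $\gamma\le\gamma_*$ do not correspond to any distribution with Laplace margins. We do not treat the borderline case $K=1$, which does not arise for Weibull residuals.

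The bound $\eta_*$ is attained. Let $T$ be bounded away from $0$, with a density asymptotic to $K_0t^{-1/2}e^{-t}$ as $t\to\infty$. A Gaussian integral gives $K=K_0(2\pi\beta)^{1/2}/(1-\alpha+\alpha\beta)$, so $H$ is admissible for small $K_0>0$. For $y>u$, the joint tail is then at least
\[
\P(X>y)\,\overline H\{(1-\alpha)y^{1-\beta}\}=e^{-y/\eta_*+o(y)},
\]
and so $\eta=\eta_*$. For example, when $\alpha=0$ and $\beta=1/2$, the largest possible value of $\eta$ is $4/5$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{main}]
All constants depend only on $k$, unless a further dependence is shown, and $C$ may change from line to line. For a polynomial $p$ of degree less than $k$, let $\|p\|=\max_{0\le i<k}|p^{(i)}(0)|$. There is $c_0>0$ such that
\begin{equation}\label{poly}
\int_0^1|p|\le2\|p\|,\qquad\int_0^y|p|=y\int_0^1|p(yt)|\rd t\ge c_0\|p\|\,y\quad(y\ge1).
\end{equation}
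The second bound holds because norms on a finite-dimensional space are equivalent and $\|p(y\,\cdot)\|\ge\|p\|$.

The statement is invariant under increasing affine changes of variable and under adding a constant to $g$. We may thus \emph{normalise at} any point $x$, so that $x=0$, $\rho(0)=1$ and $g(0)=0$. Then $b\ge1$ and $\|P_0'\|\le1$, and $\|P_0'\|=1$ if $b>1$. By~\eqref{poly}, $q_0\ge e^{-2}$ on $[0,1)$ and $q_0(y)\le e^{c_0(1-y)}$ on $[0,b)$. In the original variables, this gives for $m\ge0$
\begin{equation}\label{moments}
\Lambda(x,b)\ge e^{-2}\rho(x)e^{g(x)},\qquad\int_x^b(y-x)^mq_x(y)\rd y\le C(m)\rho(x)^{m+1}e^{g(x)}.
\end{equation}

To prove~(i), we move the point of expansion in steps and add up the changes, as in the error analysis of one-step methods for differential equations \citep{HNW}. Let $F_x$ equal $e^g$ on $[a,x)$ and $q_x$ on $[x,b)$.

\emph{One step.} Let $x'=x+\rho(x)/2$ and suppose that $\omega(x)\le1/4$. We claim that
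\begin{equation}\label{step}
g(x')\ge g(x)-1,\qquad|F_{x'}(y)-F_x(y)|\le C\omega(x)\,e^{g(x)}\exp\Big\{-\frac{c_0(y-x)}{4\rho(x)}\Big\}\quad(x\le y<b).
\end{equation}
Normalise at $x$, and write $\omega=\omega(0)$, $p=P_0'$ and $\tilde p=P_{1/2}'$. The remainder $R=g-P_0$ vanishes at $0$ together with its first $k$ derivatives, and $|R^{(k)}|\le\omega$ on $[0,1/2]$. Hence $|R^{(i)}|\le\omega$ on $[0,1/2]$ for $0\le i\le k$. It follows that $g(1/2)\ge-(e^{1/2}-1)-1/4>-1$. Since $P_{1/2}-P_0$ is the Taylor polynomial of $R$ at $1/2$, it also follows that $\|\tilde p-p\|\le e^{1/2}\omega\le2\omega$.

Let $r=g'$ on $[0,1/2)$ and $r=\tilde p$ on $[1/2,b)$. As $g'\le0$,
\[
F_{1/2}(y)=\exp\Big(-\int_0^y|r|\Big),\qquad F_0(y)=\exp\Big(-\int_0^y|p|\Big).
\]
We have $|r(t)-p(t)|\le2\omega(1+t)^{k-1}$, so the two exponents differ by at most $2\omega(1+y)^k$. If $b>1$, then $1/2\le\|\tilde p\|\le3/2$, and~\eqref{poly} gives $\int_0^y|r|\ge c_0y/2-3$ for $y\ge1$. Whether or not $b>1$, both functions are therefore at most $Ce^{-c_0y/2}$ on $[0,b)$. The inequality $|e^{-A}-e^{-A'}|\le|A-A'|\max(e^{-A},e^{-A'})$ now proves~\eqref{step}.

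\emph{Summing the steps.} The function $\rho$ is positive and continuous, so $x_j\uparrow b$ and $F_{x_j}\to e^g$ pointwise. Put $\Lambda_j=\Lambda(x_j,b)$ and $m_j=\int_{x_j}^{x_{j+1}}e^g$. If $\bar\omega\le1/4$, then~\eqref{moments} and~\eqref{step} give constants $c_1\in(0,1/2)$ and $C_1$ with
\[
m_j\ge2c_1\Lambda_j,\qquad\int_a^b|F_{x_{j+1}}-F_{x_j}|\le C_1\omega(x_j)\Lambda_j .
\]
Since $\int_a^b(F_{x_{j+1}}-F_{x_j})=m_j+\Lambda_{j+1}-\Lambda_j$, we obtain
\[
\Lambda_{j+1}\le(1-2c_1+C_1\bar\omega)\Lambda_j\le(1-c_1)\Lambda_j,
\]
provided also that $\bar\omega\le c_1/C_1$. By the triangle inequality and Fatou's lemma,
\[
\int_a^b|e^g-q_a|\le C_1\Lambda_0\sum_{j\ge0}(1-c_1)^j\omega(x_j)\le(C_1/c_1)\,\bar\omega\,\Lambda_0 .
\]
This is~\eqref{local}. Restricting $g$ to a subinterval $[x,y)$ cannot increase $\rho$, and hence cannot increase $\omega$. Applying the last display to each restriction gives $\Delta\le(C_1/c_1)\bar\omega$.

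\emph{The converse.} Normalise at an arbitrary point, let $0\le s\le1/2$ and write $p_s=P_s'$. For $s\le y<1$ we have $\Lambda(s,y)\le1$, and so $|\int_s^y(e^g-q_s)|\le\Delta$. Using this for $s$ and for $0$, we find that
\begin{equation}\label{compare}
\Big|\int_{J}(q_s-q_0)\Big|\le4\Delta\quad\text{for every interval }J\subset[1/2,1).
\end{equation}
Each of $p_0$ and $p_s$ changes sign at most $k-1$ times. There is thus a closed interval of length $1/(4k)$ in $[1/2,1)$ on which neither changes sign. On it, $D=\log(q_s/q_0)$ is a polynomial of degree at most $k$, and $D'=\pm p_0\pm p_s$.

Cut this interval into $2k+1$ equal parts. By~\eqref{compare} and the mean value theorem, each of the $k+1$ odd-numbered parts contains a point where $|q_s-q_0|\le C\Delta$. Because $q_0\ge e^{-2}$, we have $|D|\le C\Delta$ at these points if $\Delta$ is small enough. The points lie in $[0,1]$ and are at least $1/\{4k(2k+1)\}$ apart. Lagrange interpolation therefore bounds all coefficients of $D$ by $C\Delta$. Hence, for some $C_2$,
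\[
\min\{\|p_s-p_0\|,\ \|p_s+p_0\|\}\le C_2\Delta\qquad(0\le s\le1/2).
\]
If $\|p_0\|\le C_2\Delta$, this gives $\|p_s-p_0\|\le3C_2\Delta$. Otherwise the closed balls of radius $C_2\Delta$ about $p_0$ and $-p_0$ are disjoint. The continuous path $s\mapsto p_s$ starts in the first ball, so it stays there. In both cases
\[
|g^{(k)}(s)-g^{(k)}(0)|\le\|p_s-p_0\|\le3C_2\Delta\qquad(0\le s\le1/2),
\]
that is, $\omega(0)\le3C_2\Delta$. This proves~(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{exact}]
Consider one side of $x_n^*$, reflected if necessary. Rescale so that $x_n^*=0$, $s_n=1$ and $g_n(0)=0$, and let $b_n>0$ be the length of this side. Fix $j$. On $[0,j+1]\cap[0,b_n)$, the oscillation of $g_n^{(k)}$ tends to $0$ and $|g_n^{(k)}|\to1$ uniformly. Thus $\rho\le2$ there for large $n$, whence $x_j\le j$ and $\omega(x_j)\to0$. By dominated convergence the sum in~\eqref{local} tends to $0$, and so $\int_0^{b_n}e^{g_n}\sim\Lambda(0,b_n)$.

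Under~\eqref{lower}, $|\log q_0(z)+z^k/k!|\le o(1)(1+z)^{k-1}$ uniformly in $z\ge0$. Hence $\Lambda(0,b_n)$ differs from $\int_0^{b_n}e^{-z^k/k!}\rd z$ by $o(\min\{1,b_n\})$, which is negligible relative to that integral. It remains to add the two sides.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{smooth}]
As in the usual proof of Taylor's theorem,
\[
\partial_xP_x'(t)=g^{(k+1)}(x)\,(t-x)^{k-1}/(k-1)! .
\]
Fix $y$ and let $L(x)=\log q_x(y)$. For $x<x'\le y$, the identity $-g'(t)=|P_t'(t)|$ gives
\[
L(x')-L(x)=\int_x^y\big\{|P_x'(t)|-|P_{\min(t,x')}'(t)|\big\}\rd t .
\]
Consequently
\[
|L(x')-L(x)|\le\int_x^y\int_x^{\min(t,x')}|g^{(k+1)}(\xi)|\frac{(t-\xi)^{k-1}}{(k-1)!}\rd\xi\rd t
=\int_x^{x'}|g^{(k+1)}(\xi)|\frac{(y-\xi)^k}{k!}\rd\xi .
\]
So $L$ is Lipschitz on $[a,y]$, and $|L'|$ is bounded almost everywhere by the last integrand. Since $q_y(y)=e^{g(y)}$, integrating $(e^L)'$ yields
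\[
|e^{g(y)}-q_a(y)|\le\int_a^y|g^{(k+1)}(x)|\frac{(y-x)^k}{k!}\,q_x(y)\rd x .
\]
For $b'<b$, Tonelli's theorem gives $\int_a^{b'}|e^g-q_a|\le\int_a^{b'}\varepsilon e^g\le\bar\varepsilon\int_a^{b'}e^g$. The last integral is finite, so when $\bar\varepsilon<1$ we may rearrange to obtain~\eqref{sandwich} with $b'$ in place of $b$. Now let $b'\uparrow b$. The bound on $\varepsilon$ is~\eqref{moments} with $m=k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{multi}]
Work on one ray, parametrised by $y\in[0,b)$, and let $w(y)=y^{d-1}$. Constants may now depend on $d$. For $\omega_0\le1/4$, the two parts of~\eqref{step} give
\[
\int_0^bw\,|F_{x_{j+1}}-F_{x_j}|\le C\omega_0\,e^{g(x_j)}\rho(x_j)\{x_j+\rho(x_j)\}^{d-1}\le C_3\omega_0\int_{x_j}^{x_{j+1}}we^g .
\]
Thus $S_n=\int_0^bw|F_{x_n}-q_0|$ is finite and
\[
S_n\le C_3\omega_0\int_0^{x_n}wF_{x_n}\le C_3\omega_0\Big(S_n+\int_0^bwq_0\Big).
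\]
If $C_3\omega_0\le1/2$, Fatou's lemma gives $\int_0^bw|e^g-q_0|\le2C_3\omega_0\int_0^bwq_0$. The function $q_0$ is the restriction of $q$ to the ray, so integration over directions completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hw}]
Write $W=\log Y$ and $\zeta=\mu_2/\kappa$, and let $\overline\Phi$ be the standard Gaussian survival function.

(i) Put $h=1/\log w$. Mills' ratio, used uniformly for $x\le h$, gives
\begin{equation}\label{mills}
\P(W>w,\ X\le h)\sim\frac{\sqrt v}{2\pi\alpha w}\int_{-\infty}^{\log h}e^{g_w(s)}\rd s .
\end{equation}
Near $x=0$, the function $1/\{2\sigma(x)^2\}$ is analytic and equals $1/(2v)+Ax+O(x^2)$, where $A=\sigma_1\sigma_2/(2v^2)$. For $s\le\log h$, put
\[
U=Aw^2e^s,\qquad V=\mu_1we^{\mu_2s}/v,\qquad L=(\theta-s)/\alpha^2,\qquad M=U+V+L .
\]
Uniformly in these $s$, we have $L\to\infty$ as $w\to\infty$, and
\[
g_w'=-U+\mu_2V+L+o(M),\qquad g_w''=-U+\mu_2^2V+o(M),\qquad g_w'''=O(M).
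\]
If $\mu_2<1$, choose $\xi\in(\mu_2,1)$. If $\mu_2\ge1$, then $V=o(U)$ and we choose $\xi=1/2$. In both cases there is $c_2>0$ such that, for large $w$,
\begin{equation}\label{key}
\xi g_w'-g_w''=(1-\xi)U+\mu_2(\xi-\mu_2)V+\xi L+o(M)\ge c_2M .
\end{equation}
Thus $g_w''\le-c_2M$ at every critical point. Also $g_w'>0$ near $-\infty$, and $g_w'<0$ on $[\log h-1,\log h]$, where $U$ dominates. So there is exactly one critical point $s_w$. It is a maximum, $s_w\le\log h-1$, and $|g_w''(s_w)|\to\infty$.

Take $k=2$. By~\eqref{key}, $\max(|g_w'|,|g_w''|)\ge c_2M/2$. Hence $\rho=O(M^{-1/2})$ and $|g_w'''|\rho^3=O(M^{-1/2})\to0$, uniformly on both sides of $s_w$. By Proposition~\ref{smooth}, the integral in~\eqref{mills} is asymptotic to $\{2\pi/|g_w''(s_w)|\}^{1/2}e^{g_w(s_w)}$.

It remains to discard $X>h$. The range $|s+2\log w|\le1$ shows that~\eqref{mills} is at least $\exp\{-w^2/(2v)-O(w)\}$. Define $x_w$ by $(x_w/\lambda)^\kappa=w^2/v$. Then $\mu(x_w)=O(w^{2\zeta})$ with $2\zeta<1$, and so
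\[
\P(W>w,\ X>h)\le e^{-w^2/v}+\overline\Phi\Big\{\frac{w-\mu(x_w)}{\sigma(h)}\Big\}
\le\exp\Big\{-\frac{w^2}{2v}-(A+o(1))\frac{w^2}{\log w}\Big\}.
\]
This is negligible, which proves~(i).

(ii) Let $E=(X/\lambda)^\kappa$, so that $\P(E>t)=e^{-t}$ for large $t$. Then $W=\mu_0+BE^\zeta+\sigma(X)N$, with $N$ standard Gaussian and independent of $X$. Define $w_u$ by $\P(W>w_u)=e^{-u}$. We need the exponential rate of $\P(E>u,W>w_u)$.

Suppose first that $\zeta\le1/2$. Put $B_0=B$ if $\zeta=1/2$, and $B_0=0$ otherwise. For $r,\ell>0$,
\begin{equation}\label{rate}
-u^{-1}\log\P(E>r^2u,\ W>\ell\sqrt u)\to J(r,\ell):=\min_{t\ge r}\Big\{t^2+\frac{(\ell-B_0t)_+^2}{2\sigma_0}\Big\}.
\end{equation}
To see this, condition on $E=ut^2$. The probability becomes an integral over $t>r$, and $-u^{-1}$ times the logarithm of the integrand converges to the expression in braces, uniformly on each interval $[r,r']$. The range $t>r'$ contributes at most $e^{-ur'^2}$, and~\eqref{rate} follows on taking $r'$ large. The function $J$ is continuous on $[0,\infty)\times(0,\infty)$, and $J(0,\ell)=\ell^2/(B_0^2+2\sigma_0)$.

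For small $r$ and large $u$ we also have
\begin{align*}
\P(E\le r^2u,\ W>\ell\sqrt u)&\le\overline\Phi\{(\ell-B_0r+o(1))\sqrt{u/v}\},\\
\P(W>\ell\sqrt u)&\ge\P(X\le r)\,\overline\Phi\{(\ell\sqrt u-\mu_0)/\sigma(r)\}.
\end{align*}
Combining these bounds with~\eqref{rate} and letting $r\downarrow0$ gives
\[
-u^{-1}\log\P(W>\ell\sqrt u)\to\ell^2/Q_0^2,\qquad Q_0^2=\max(2v,\ B_0^2+2\sigma_0).
\]
Hence $w_u\sim Q_0\sqrt u$ and $1/\eta=J(1,Q_0)$. For $\ell=Q_0$, the convex function in~\eqref{rate} has its unconstrained minimum at $t=Q_0B_0/(B_0^2+2\sigma_0)$. Comparing this point with $1$ gives the first three cases.

Now let $\zeta>1/2$. For each $\xi>0$ and large $u$,
\[
\P\{W>\mu_0+B(1+\xi)^\zeta u^\zeta+\xi u^\zeta\}\le e^{-(1+\xi)u}+\overline\Phi(\xi u^\zeta/\sqrt v)<e^{-u}.
\]
Thus $w_u\le(B+o(1))u^\zeta$. For each $\xi>0$, the event $\{E>u,W>w_u\}$ therefore eventually contains $\{E>(1+\xi)u,\ N>0\}$. Its probability lies between $e^{-(1+\xi)u}/2$ and $e^{-u}$, and so $\eta=1$.
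\end{proof}

\begin{proof}[Proof of Proposition~\ref{htprop}]
For $z>0$, the function $x\mapsto x^\beta z-(1-\alpha)x$ is largest at $x_z=\{\beta z/(1-\alpha)\}^{\delta_*}$, where it equals $\gamma_*z^{\delta_*}$. On $\{X>u\}$ we represent $Y$ as $\alpha X+X^\beta Z$, with $Z$ independent of $X$.

(i) If $x_z>u$, then $X>x_z$ and $Z>z$ imply $Y>x_z+\gamma_*z^{\delta_*}$. The Laplace margins give $e^{-x_z}\overline H(z)\le\exp(-x_z-\gamma_*z^{\delta_*})$, which is the first claim. Hence $\overline H(z)\le C\exp(-\gamma_*z_+^{\delta_*})$ on $\R$ for some $C$. For $y>u$, the substitution $x=ry$ gives
\[
\P(X>y,\ Y>y)\le Cy\int_1^\infty e^{-y\Psi(r)}\rd r,\qquad\Psi(r)=r+\gamma_*r\,(1/r-\alpha)_+^{\delta_*}.
\]
The function $\Psi$ is convex on $(0,\infty)$, because $r\mapsto rf(1/r)$ is convex whenever $f$ is. It equals $1$ at $r=\beta/(1-\alpha+\alpha\beta)<1$, and $\Psi(1)=1/\eta_*>1$. So $\Psi(r)\ge1/\eta_*+c_3(r-1)$ for $r\ge1$ and some $c_3>0$, and the second claim follows.

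(ii) A vector satisfying~\eqref{ht} exists if and only if the measure $\P(\alpha X+X^\beta Z\in\cdot\,,\ X>u)$ is at most the Laplace law. Necessity is clear. For sufficiency, the difference of the two measures has mass $\P(X\le u)$, and we use it, normalised, as the law of $Y$ given $X=x$ for $x\le u$.

We compute the density $D_u(y)$ of this measure with respect to the Laplace law. It vanishes for $y<0$. For $y>0$, let $x=x_Zs$ be the solution of $\alpha x+x^\beta Z=y$, and put
\[
\psi(s)=1-\frac{s^\beta-\beta s}{1-\beta},\qquad R(s)=\frac{\alpha\beta s+(1-\alpha)s^\beta}{1-\alpha+\alpha\beta},\qquad
\tau^2=\frac{(1-\alpha)(1-\beta)}{1-\alpha+\alpha\beta}\,y ,
\]
with $\tau>0$. Substitution gives
\[
y-x=T-T\psi(s),\qquad\tau^2=TR(s),\qquad\frac{\partial x}{\partial y}=G(s):=\frac1{\alpha+(1-\alpha)s^{\beta-1}}.
\]
Conditioning on $Z$, we obtain
\[
D_u(y)=\E\big[e^T\,G(s)\,e^{-T\psi(s)}\,\mathbf 1\{x_Zs>u\}\big].
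\]

Write $T\psi(s)=m(s)(\sqrt T-\tau)^2$, where $m=\psi/(\sqrt R-1)^2$. The function $\psi$ is strictly convex, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)=\beta$. The function $R$ is increasing, with $R(1)=1$ and $R'(1)=\beta/(1-\alpha+\alpha\beta)$. So $m$ is positive and continuous on $(0,\infty)$, with
\[
m(1)=2(1-\alpha+\alpha\beta)^2/\beta .
\]
Moreover $m(0+)=1$, while $\psi(s)\sim\beta s/(1-\beta)$ and $R(s)=O(s)$ as $s\to\infty$. Hence $m\ge m_0>0$. Next, $G$ is bounded for bounded $s$ and is $O\{s/R(s)\}$ at infinity. For $\tau\ge1$ it follows that $G\le C(1+\psi/R)\le C(1+T\psi)$, and so
\begin{equation}\label{dom}
G(s)e^{-T\psi(s)}\le C\exp\{-m_0(\sqrt T-\tau)^2/2\}.
\end{equation}
If $\tau\to\infty$ with $|\sqrt T-\tau|$ bounded, then $s\to1$ and $x_Z\to\infty$. Uniformly in that range,
\begin{equation}\label{kernel}
G(s)e^{-T\psi(s)}\mathbf 1\{x_Zs>u\}-\exp\{-m(1)(\sqrt T-\tau)^2\}\to0 .
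\end{equation}

Let $\nu_j=\E[e^T\mathbf 1\{j\le\sqrt T<j+1\}]$, which is finite for each integer $j\ge0$. If $(\nu_j)$ is unbounded, taking $\tau=j$ and using~\eqref{kernel} shows that $K$ and $\limsup_yD_u(y)$ are both infinite. If it is bounded, then~\eqref{dom} and~\eqref{kernel} show that $D_u(y)$ differs by $o(1)$ from the expectation defining $K$. In either case,
\[
\limsup_{y\to\infty}D_u(y)=K\qquad\text{for every }u\ge0 .
\]

Suppose that $K>1$. By Fatou's lemma $D_u$ is lower semicontinuous on $(0,\infty)$, so it exceeds $1$ on an open interval. Thus no threshold $u$ works.

Suppose that $K<1$. There is $y_0$ such that $D_u\le D_0\le1$ on $[y_0,\infty)$ for all $u$. If $\alpha>0$, then $D_u=0$ on $(0,y_0)$ once $u\ge y_0/\alpha$. If $\alpha=0$, let $H'$ be the bounded density near $0$. For large $u$ and almost all $y\in(0,y_0)$,
\[
D_u(y)=e^y\int_u^\infty e^{-x}x^{-\beta}H'(yx^{-\beta})\rd x\le Ce^{y_0-u}\le1 .
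\]
In both cases $H$ is admissible.

(iii) Part~(i) excludes $\delta<\delta_*$. For $\delta\ge\delta_*>1$ the Weibull density is bounded, so~(ii) applies. If $\delta>\delta_*$, or if $\delta=\delta_*$ and $\gamma>\gamma_*$, then $\E e^T<\infty$, and $K=0$ by dominated convergence. If $\delta=\delta_*$ and $\gamma\le\gamma_*$, then $T$ is exponential with rate $\gamma/\gamma_*\le1$. Hence $\nu_j\ge(2j+1)\gamma/\gamma_*$ and $K=\infty$.
\end{proof}

\end{document}
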